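\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont\scshape}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{defn}{{\sc Definition}}
\newtheorem{obs}{{\sc Observation}}
\newtheorem{example}{{\sc Example}}
\newenvironment{proof}{\noindent\textit{Proof}:\enspace}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\head}[1]{\medskip\noindent\textsc{#1}}

\begin{document}
\title{\sc Two-Sided Incomplete Information and Matching of Likes: A Risk Dominance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when assortative matching can be implemented without transfers if firms and workers both have private types, which only their assigned partners observe. Types are uniformly distributed, a pair blocks only if both members are certain to gain, and a blocked misreport is costly. Misreports that do not beat truth-telling against truthful opponents are deleted iteratively. For large unbalanced markets with finely graded types and Lipschitz payoffs, we find a sharp threshold. If the product of the two sides' costs exceeds the product of their payoff ranges, then matching by reports and publishing them eliminates every misreport. If the inequality is reversed, no direct mechanism does so, whatever it announces. In a balanced market, any given costs fail once types are fine enough. With one surplus worker, a stronger explicit condition gives implementation at every market size and for arbitrary conjectures about the others' strategies, provided agents cannot understate their types.
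\end{abstract}

\section{Introduction}

When each side of a market agrees on how to rank the other, the theory of \citet{GS} makes a single prediction. The best firm hires the best worker, the second-best firm hires the second-best worker, and so on. To arrange this \textit{assortative} matching, a clearinghouse has to learn who is best. Often it can only ask, and everybody would like to be ranked first.

\citet{DM} observe that blocking may discipline the answers. A firm discovers the quality of the worker it hires. If the clearinghouse also publishes the reports, a disappointed firm knows where to find a replacement. They give a positive result along these lines when firms' types are public, and close with an example in which their mechanism fails once firms' types are private too. The difficulty is that the replacement must agree to come, and he has only the firm's word that it is better than his present employer. Workers can then exaggerate because firms are not believed, and firms can exaggerate because workers are not believed.

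In this paper we determine when such mutual distrust can be broken. We keep the main features of their model. There are no transfers, the designer verifies nothing, and an agent joins a block only if certain to gain from it. An agent who contemplates a misreport takes the others to be truthful, whereas an agent who contemplates a block allows for several misreports. We add a uniform prior, cardinal payoffs, and a cost of having one's misreport blocked, equal to $c_W$ for workers and $c_F$ for firms. Beliefs are derived by iterated deletion. Initially every misreport is thought possible, and a misreport ceases to be suspected once it is unprofitable. A mechanism is incentive compatible if no misreport survives.

Let $\Delta_W$ be a worker's payoff difference between the best and the worst firm, and let $\Delta_F$ be a firm's payoff difference between the best and the worst employed worker. Our main result concerns large markets with finely graded types, Lipschitz payoffs, and more workers than firms. The surplus may be a single worker or a fixed fraction of all workers. In such markets, matching by reports and publishing them is incentive compatible if
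\begin{equation}\label{RD}
c_W\,c_F>\Delta_W\,\Delta_F
\end{equation}
(Theorem \ref{T1}). If the inequality is strictly reversed, no direct assortative mechanism is incentive compatible, whatever it announces. In that case nearly every type that expects to be matched has a surviving claim to be close to the top (Theorem \ref{T3}).

Condition \eqref{RD} has a familiar form. Consider the $2\times2$ game in which each side chooses whether to lie. Honesty pays zero, and a lie gains $\Delta$ if the other side lies and loses $c$ otherwise. Then \eqref{RD} says that mutual honesty is \textit{risk dominant} in the sense of \citet{HS}. Only the product of the costs matters. Hence a high enough cost for lying firms makes both sides honest, however small the positive cost for lying workers.

The imbalance is essential. With equally many firms and workers, and for any given costs, no direct assortative mechanism is incentive compatible once types are fine enough (Proposition \ref{P1}). One more worker changes this even in very small markets. With one surplus worker and a condition stronger than \eqref{RD}, we obtain implementation at every market size (Theorem \ref{T2}). That result also drops the convention that the others are taken to be truthful, while restricting reports to be at least the true type.

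The threshold comes from a counting argument. Take the lowest worker's report $t$ and the lowest firm's report $s$ that are still suspected. A worker who falsely reports $t$ escapes only if she lands with a firm that is itself distrusted. This requires that more firms report at least $s$ than there are workers above $t$. A firm that falsely reports $s$ needs the opposite inequality. So the two probabilities of escape add up to at most about one, and under \eqref{RD} one of the two lies does not pay. The count breaks down at the bottom of the market. There the unmatched worker, who accepts any firm, starts the process.

\subsection{Two Examples}

In both examples there are two firms, types run from $1$ (worst) to a large number $L$, and the mechanism matches by reports and publishes them.

\begin{example}{\rm
Let there be two workers, and suppose that any report might come from type $1$. A worker of type $1$ reports $L$ and obtains the better firm. That firm sees her type and would prefer the other worker. He, however, cannot exclude that the firm is of type $1$. He declines unless his own firm is of type $1$, which has probability $2/L$. For any fixed cost and large $L$, the lie therefore pays. So does the same lie by a firm of type $1$. The suspicion on each side justifies the suspicion on the other.
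}\end{example}

\begin{example}{\rm
Add a third worker, and let each side's cost be four times its payoff range. A lie is then deterred if, given that it changes the liar's partner, it is blocked with probability at least $1/5$. Suppose that workers of types below $a$ are known to be honest. If a worker of type $a$ is the worst of the three and lies her way into a job, she leaves a better worker unmatched. Her firm knows that he is better, and he accepts any offer. She is the worst with probability about $(1-a/L)^2$, which exceeds $1/5$ for $a\le L/2$. Thus the lower half of the workers' types is cleared of suspicion, one type after another.

Now let a firm of type $1$ overtake its rival. It obtains the best worker, who sees its type and is willing to leave. The rival obtains the middle worker. With probability about $1/2$ this worker is in the lower half, and then the rival is certain that the worker with the higher report is better. Hence firms of type $1$ stop lying as well. Trust has passed from one side of the market to the other.
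}\end{example}

\subsection{Related Literature}

The closest paper is \citet{DM}. The question, the mechanism used in our positive results, and the idea that a manipulation fails when it is blocked are all theirs. They restrict beliefs by an assumption called nontrivial updating, and their proof discards type assignments at which a manipulation would fail. Our deletion procedure is in that spirit, but we use neither their assumption nor their theorems. Their two-sided example has two agents on each side and concerns one mechanism. Proposition \ref{P1} shows that the failure extends to all announcements, while Theorems \ref{T1} and \ref{T2} show that it can disappear when the market is unbalanced and blocked lies are costly.

Blocking under certainty of gain, combined with iterated elimination, goes back to \citet{LMPS}. \citet{Bik} treats nontransferable utility, \citet{CH} allow for two-sided incomplete information, and \citet{Pom} provides a foundation by forward induction. These stability notions refine beliefs about a given matching, whereas we refine beliefs about the reports that produce it. \citet{Roth} and \citet{CCO} prove impossibility results for stable mechanisms with private and with interdependent values, respectively. Information can also be made credible by costly signals \citep{HMS} or by the designer's audits \citep{BEKP}. \citet{HKT} study cheap talk between randomly paired agents who later discover each other's types.

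Our arguments borrow three ideas. Clearing claims from the bottom up recalls the unraveling of \citet{Gro} and \citet{Mil}, although reports here carry no evidence. That two probabilities adding up to one select the risk dominant outcome is the logic of global games and of infection arguments \citep{CvD,MRS}. Here the sampling variation in ranks takes the place of noisy signals. The set of lies constructed for Theorem \ref{T3} resembles a cohesive group in \citet{Mor}. Finally, \citet{AKL} show that one extra agent drastically changes a market with independent random preferences. Their effect concerns the set of stable matchings, which in our model is a singleton under complete information.

Section 2 sets out the model. Section 3 contains the positive results and Section 4 the negative ones. Section 5 concludes. The three theorems are proved in the Appendix.

\section{Preliminaries}

There is a set $I$ of $n\ge2$ firms and a set $J$ of $m=n+d$ workers, where $d\ge0$. The market is \textit{balanced} if $d=0$. A market with more firms than workers is covered by exchanging the names of the sides. A \textit{matching} $\mu$ pairs some firms with some workers one-to-one, and $\mu(k)$ denotes the partner of agent $k$.

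\head{Types and Preferences:} The set of types is $T=\{1,\dots,L\}$ with $L>m$, and higher types are better. A \textit{type assignment} is a map $\theta:I\cup J\to T$ under which no two agents on the same side have the same type. All type assignments are equally likely, and each agent initially knows only her own type. We write $\theta(\mu(k))=0$ if $k$ is unmatched.

A worker matched to a firm of type $s$ obtains $u(s/L)$, and a firm matched to a worker of type $t$ obtains $v(t/L)$. The functions $u,v:[0,1]\to(0,\infty)$ are strictly increasing and Lipschitz. An unmatched agent obtains $0$. Thus types are quantiles, and the distribution of quality is described by $u$ and $v$.

The \textit{assortative matching} at $\theta$ pairs the $\ell$-th best firm with the $\ell$-th best worker for $\ell=1,\dots,n$. It is the unique stable matching under complete information.

\head{Mechanisms:} Every agent reports an element of $T$. A (direct) \textit{mechanism} $\langle\sigma,\alpha\rangle$ assigns to each report profile $r$ a publicly observed matching $\sigma(r)$ and an arbitrary announcement $\alpha_k(r)$ for each agent $k$. It is \textit{assortative} if $\sigma(r)$ is the assortative matching at $r$ whenever the reports on each side are distinct. Nothing is required when reports coincide.

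One such mechanism ranks each side by reports, breaks ties by a fixed order, pairs equal ranks from the top, and announces $r$ to everybody. As in \citet{DM}, we call it the \textit{AMIPA mechanism} (assortative matching with informative public announcement).

\head{Information Structures:} A \textit{misreport} is a triple $(k,x,y)$ with $x\ne y$, meaning that agent $k$ of type $x$ reports $y$. It is \textit{upward} if $y>x$. Let $\Sigma$ be a set of misreports, interpreted as those that are suspected. A \textit{state} is a pair $(\theta,r)$. It is \textit{$\Sigma$-consistent} if for every $k$ either $r(k)=\theta(k)$ or $(k,\theta(k),r(k))\in\Sigma$.

Agent $k$ observes her own type and report, the matching, her announcement, and the type of her partner. At a $\Sigma$-consistent state, her \textit{information set} $\Pi_k$ consists of the type assignments of all $\Sigma$-consistent states in which she observes the same. It always contains the true assignment.

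\begin{defn}
A $\Sigma$-consistent state $(\theta,r)$ with $\mu=\sigma(r)$ is \textbf{blocked} by $(i,j)\in I\times J$ if
\begin{itemize}
\item $\theta'(j)>\theta(\mu(i))$ for all $\theta'\in\Pi_i$, and
\item $\theta'(i)>\theta(\mu(j))$ for all $\theta'\in\Pi_j$.
\end{itemize}
The state is \textbf{stable} if no pair blocks it.
\end{defn}

\subsection{Incentive Compatibility}

Fix an assortative mechanism and costs $c_W,c_F>0$. Write $c_k=c_W$ for a worker and $c_k=c_F$ for a firm. Suppose that agent $k$ makes a misreport $(k,x,y)\in\Sigma$ and that all other agents are truthful. Let $H$ be her payoff in the assortative matching at $\theta$, and let $M$ be her payoff from the partner she is assigned after misreporting. Her \textit{net gain} is
\[
\begin{cases}
M-H & \text{if the resulting state is stable,}\\
\min\{M-H,0\}-c_k & \text{if it is blocked.}
\end{cases}
\]
In words, a blocked liar forfeits what she gained and bears a cost, such as a spell of search or a loss of reputation. A lie that is noticed but not blocked costs nothing.

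\begin{defn}
A misreport $(k,x,y)\in\Sigma$ is \textbf{profitable} under $\Sigma$ if its expected net gain, given $\theta(k)=x$, is strictly positive. The set $\Sigma$ is \textbf{self-sustaining} if all its members are profitable under $\Sigma$.
\end{defn}

Let $\Sigma^0$ contain all misreports, and let $\Sigma^{\ell+1}$ contain the members of $\Sigma^\ell$ that are profitable under $\Sigma^\ell$. After finitely many steps this sequence reaches a limit $\Sigma^\infty$, the set of \textit{surviving} misreports.

\begin{defn}\label{IC}
An assortative mechanism is \textbf{incentive compatible} if $\Sigma^\infty=\emptyset$.
\end{defn}

\begin{obs}\label{O1}{\rm
Enlarging $\Sigma$ enlarges all information sets, so it can only remove blocking pairs and raise net gains. By induction, a self-sustaining set is contained in every $\Sigma^\ell$. Since $\Sigma^\infty$ is itself self-sustaining, a mechanism is incentive compatible if and only if it has no nonempty self-sustaining set.
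}\end{obs}

\head{Large Markets:} A \textit{sequence of large unbalanced markets} is a sequence indexed by $n\to\infty$ in which $u,v,c_W,c_F$ are fixed and
\[
d\ge1,\qquad d/m\to q\in[0,1),\qquad L/m^2\to\infty .
\]
The worst employed worker then has a type close to $qL$, and we put
\[
\Delta_W=u(1)-u(0),\qquad \Delta_F=v(1)-v(q).
\]
Note that $u(0)$ is the limiting payoff from the worst firm. The gain from being employed at all does not enter $\Delta_W$.

\section{Informative Public Announcements}

Throughout this section the mechanism is AMIPA. An agent \textit{passes} another agent on her side if, with all other reports fixed, she ranks below him when truthful and above him after misreporting. Understating one's type never yields a better partner against truthful opponents. Hence a self-sustaining set contains only upward misreports.

Given a set $\Sigma$ of upward misreports, let $t$ be the lowest report made in any worker's misreport in $\Sigma$. Among the workers' misreports in $\Sigma$ with report $t$, choose one, $(j,a,t)$, with the lowest true type. Define $(i,b,s)$ for the firms in the same way. We call these misreports \textit{marginal}. If a side has no misreport in $\Sigma$, we set $t=L+1$ or $s=L+1$, respectively.

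\begin{lemma}\label{L1}
Suppose that the marginal worker's misreport is made, that all other agents are truthful, and that the misreport changes $j$'s partner. Then the state is blocked if (i) her new firm has a type below $s$, or (ii) she would have been unmatched had she been truthful. Likewise, the marginal firm's misreport is blocked if it changes the firm's partner to a worker of type below $t$.
\end{lemma}

\begin{proof}
Let $i'$ be the new firm of $j$, and let $j'$ be the worker who drops to $j$'s truthful rank. His report lies in $(a,t]$. If it is below $t$, no misreport in $\Sigma$ produces it, so $i'$ knows his type. If it equals $t$, every type that $i'$ can attribute to him is at least $a$, and differs from $a$ because $i'$ observes $\theta(j)=a$. In both cases $i'$ is certain that $j'$ is better than $j$.

Under (ii), worker $j'$ is unmatched and prefers any firm. Under (i), no misreport in $\Sigma$ produces the report of $i'$, so $j'$ knows that $i'$ is better than what he has. Thus $(i',j')$ blocks. The argument for the firm is the same.
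\end{proof}

If firms cannot misreport, then $s=L+1$ and (i) always applies. So any cost suffices in that case, in line with the one-sided result of \citet{DM}.

\subsection{Large Markets}

\begin{theorem}\label{T1}
Consider a sequence of large unbalanced markets with $c_Wc_F>\Delta_W\Delta_F$. Then the AMIPA mechanism is incentive compatible for all sufficiently large $n$.
\end{theorem}

The proof is in Appendix \ref{A1}. The conclusion is exact: every misreport of every type is deleted, however small. The mechanism does not depend on the payoffs or the costs, and no cost is incurred under truthful reporting.

The proof distinguishes two positions of the marginal report $t$. If $t$ is high enough to secure a job with probability close to one, part (i) of Lemma \ref{L1} and the counting argument of the Introduction apply. Otherwise part (ii) deters the worker. Moving up by one firm is worth an amount of order $1/n$. The odds that a step instead takes her from unemployment into a job, where she is blocked, are at least of order $1/\sqrt n$.

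\subsection{One Surplus Worker and Arbitrary Conjectures}

We now allow an agent to expect lies from others when she reports. In this subsection, \textit{reports are restricted to be at least the true type}.

Payoffs must be specified at states with several misreports. Let $H$ be $k$'s payoff in the assortative matching at $\theta$, and let $M$ be her payoff from her assigned partner. If neither $k$ nor her partner belongs to a blocking pair, she obtains $M$. Otherwise she obtains $\min\{M,H\}$, and she pays $c_k$ in addition if she has misreported and her partner belongs to a blocking pair. When only $k$ misreports, every blocking pair contains her partner. So this rule extends the one in Section 2.

A \textit{strategy} maps an agent's type to a report. It \textit{conforms} to $\Sigma$ if all its misreports are in $\Sigma$.

\begin{defn}
A misreport $(k,x,y)\in\Sigma$ is \textbf{justifiable} under $\Sigma$ if, against some conforming strategies of the other agents and with information sets formed from $\Sigma$, it gives type $x$ a strictly higher expected payoff than the truth. The AMIPA mechanism is \textbf{strongly incentive compatible} if every nonempty set $\Sigma$ of upward misreports has a member that is not justifiable under $\Sigma$.
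\end{defn}

By linearity, mixed conjectures about strategies would justify nothing more. Strong incentive compatibility means that iterated deletion of unjustifiable misreports leaves only the truth, and it implies incentive compatibility. It also excludes any equilibrium with lies in which agents lie only for a strict gain and suspect exactly the lies that are told.

\begin{theorem}\label{T2}
Let $d=1$, $\Delta_W=u(1)-u(0)$ and $\Delta_F=v(1)-v(0)$. Put $\lambda_W=\Delta_W/(\Delta_W+c_W)$ and $\lambda_F=\Delta_F/(\Delta_F+c_F)$. For every $n\ge2$, the AMIPA mechanism is strongly incentive compatible if
\begin{equation}\label{SC}
\lambda_W+\lambda_F+\frac mL\;\le\;1+\lambda_W\ln\lambda_W .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{A2}. For comparison, \eqref{RD} is equivalent to $\lambda_W+\lambda_F<1$. Condition \eqref{SC} holds, for instance, if each cost is at least three times the corresponding range and $L\ge7m$. It also holds for any positive cost on one side, provided the cost on the other side and $L/m$ are large enough.

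\section{Arbitrary Announcements}

We now ask whether other announcements, or another treatment of coinciding reports, can do better. The obstacle is that an announcement depends only on the reports. It therefore cannot distinguish an agent from a lower type who makes the same report.

\begin{lemma}\label{L2}
Fix any assortative mechanism. Suppose that $k$ makes an upward misreport $(k,x,y)\in\Sigma$, that all other agents are truthful, and that nobody on $k$'s side has type $y$. Suppose that $k$ would have a partner of type $\rho$ if truthful, and is now matched to an agent $k'$ of type $\psi$. If $(k',z,\psi)\in\Sigma$ for some type $z<\rho$ held by nobody on the side of $k'$, then the state is stable.
\end{lemma}

\begin{proof}
Information sets contain the true assignment, so a blocking pair must also block under complete information. The matching is assortative in the reports, and only $k$ has overstated her type. Hence any such pair consists of $k'$ and an agent $k''$ whom $k$ has passed. The partner of $k''$ has type at least $\rho$.

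Change the type of $k'$ to $z$ and keep all reports. The new state is $\Sigma$-consistent, and $k''$ observes the same in it as before. So $k''$ is not certain to gain from $k'$.
\end{proof}

\subsection{Balanced Markets}

\begin{prop}\label{P1}
Let $d=0$, and fix $n,u,v,c_W,c_F$. For all sufficiently large $L$, no assortative mechanism is incentive compatible.
\end{prop}

\begin{proof}
Let $y_0=\lceil\sqrt L\rceil$ and $\Sigma=\{(k,1,y):k\in I\cup J,\ y\ge y_0\}$. Consider a worker of type $1$ who reports $y\ge y_0$. With probability $(n-1)/(L-1)$ another worker has type $y$, and then her net gain is at least $-u(1)-c_W$. If all other workers have types above $y$, her net gain is zero. In the remaining event $A$ there is no tie and she passes somebody. We have $\Pr(A)\ge(y_0-n-1)/(L-1)$.

Let $s_1<s_2$ be the two lowest types of firms, which are independent of $A$. If $A$ occurs and $s_1\ge y_0$, Lemma \ref{L2} applies with $z=1$, and she gains at least $u(s_2/L)-u(s_1/L)$. If $A$ occurs and $s_1<y_0$, she loses at most $c_W$. As $L\to\infty$, we have $\Pr(s_1<y_0)\to0$, while $\E[u(s_2/L)-u(s_1/L)]$ tends to some $\gamma>0$. For large $L$ her expected net gain is therefore at least
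\[
\frac{(y_0-n-1)\gamma/2-(n-1)(u(1)+c_W)}{L-1}>0 .
\]
The same argument applies to firms, so $\Sigma$ is self-sustaining.
\end{proof}

\subsection{Unbalanced Markets}

In an unbalanced market, lies by the very worst workers do not survive under AMIPA. The next result shows that distrust can nevertheless persist away from the bottom, as soon as \eqref{RD} is strictly reversed.

\begin{theorem}\label{T3}
Consider a sequence of large unbalanced markets with $c_Wc_F<\Delta_W\Delta_F$, and let $\varepsilon>0$. For all sufficiently large $n$, no assortative mechanism is incentive compatible. Moreover, in every assortative mechanism, each firm's type in $[\varepsilon L,(1-\varepsilon)L]$ and each worker's type in $[(q+\varepsilon)L,(1-\varepsilon)L]$ has a surviving report above $(1-\varepsilon/2)L$.
\end{theorem}

The proof, in Appendix \ref{A3}, represents a misreport as a point (type, report) in the plane. On each side we suspect a small disc of misreports by which low types claim to be high. A liar is safe if the types of her truthful partner and her new partner form a point in the other side's disc. For a lie on the boundary, this has probability about one half. Changing the radius of one disc by an amount of order $1/\sqrt n$ turns the two halves into any two probabilities that add up to one. When \eqref{RD} is reversed, some such pair makes lying profitable on both sides.

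\section{Concluding Remarks}

Private information on both sides does not by itself rule out the implementation of assortative matching. In the large unbalanced markets studied here, the answer is governed by risk dominance. Apart from the boundary case $c_Wc_F=\Delta_W\Delta_F$, publishing the reports succeeds whenever any direct mechanism does.

Three limitations suggest further work. First, the sharp threshold uses the convention that a liar takes the others to be truthful. For arbitrary conjectures we have only the sufficient condition \eqref{SC}. Second, the negative results refer to Definition \ref{IC}, which compares each lie with the truth. They do not cover procedures that also delete a lie because another lie is better. Third, agents block only under certainty, and what follows a block is summarized by a cost. We do not know whether the same threshold arises when agents block on expected payoffs in an explicit rematching game.

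\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{T1}}\label{A1}

We begin with two facts about sampling. Consider at most $m$ draws without replacement from $L-O(1)$ objects, of which $xL+O(1)$ are marked. Since $m^2/L\to0$, the number of marked draws is within $o(1)$ in total variation of a binomial variable with success probability $x$, uniformly in $x$. We use this approximation without further comment. The second fact is exact.

\begin{lemma}\label{L3}
Fix an agent $k$, her type, a set $D\subseteq T$, and a set $Q$ of pairs (agent, type) with types in $D$. Let $Y$ be the number of other agents on $k$'s side with types in $D$. Let $\cP$ be the event that at least one of them, together with his type, belongs to $Q$. If $\Pr(\cP)>0$, then conditioning on $\cP$ makes $Y$ stochastically larger.
\end{lemma}

\begin{proof}
Given $Y=y$, these agents and their types form a uniformly random set of $y$ pairs with distinct names and distinct types in $D\setminus\{\theta(k)\}$. Deleting a random pair from such a set of size $y+1$ gives such a set of size $y$. So $\Pr(\cP\mid Y=y)$ is nondecreasing in $y$, which implies the claim.
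\end{proof}

\head{Proof of Theorem \ref{T1}:} Suppose that there is a nonempty self-sustaining set $\Sigma$ for infinitely many $n$. If only one side had misreports in $\Sigma$, then by Lemma \ref{L1} its marginal misreport would never have a positive net gain. So both marginal misreports $(j,a,t)$ and $(i,b,s)$ exist, and both are profitable.

Put $\bar t=t/L$ and $\bar s=s/L$, and let $B\sim\Bin(m-1,\bar t)$. Passing to a subsequence, assume that $\bar t$, $\bar s$ and $\Pr(B<d)$ converge. Note that $m/n$ is bounded.

\head{Case A:} $\Pr(B<d)\to2\kappa>0$. We show that $(j,a,t)$ is not profitable.

For $z\in(a,t]$, let $A_z$ be the event that some worker has type $z$ and that $j$ passes him. Let $B_z$ be the number of workers other than $j$ with types below $z$. Given $A_z$, the variable $B_z$ is hypergeometric, with $m-2$ draws from $L-2$ objects of which $z-2$ are marked. Let $p_z$ be its probability function. Since $z\le t$, we have $\Pr(B_z<d\mid A_z)\ge\kappa$ for large $n$, uniformly in $z$.

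The variance of this distribution is at most $m/4$. By Chebyshev's inequality, it puts mass at least $3\kappa/4$ on integers below $d$ that lie within $\sqrt{m/\kappa}$ of its mean. There are at most $3\sqrt{m/\kappa}$ such integers. Hence some $h\le d-1$ satisfies $p_z(h)\ge\kappa'/\sqrt m$, where $\kappa'=\kappa^{3/2}/4$. The hypergeometric distribution is log-concave, so
\[
p_z(h)\,p_z(d-1+\ell)\le p_z(h+\ell)\,p_z(d-1)\qquad\text{for all }\ell\ge1 .
\]
Summing over $\ell$ gives
\begin{equation}\label{haz}
p_z(d-1)\ge\frac{\kappa'}{\sqrt m}\,\Pr(B_z\ge d\mid A_z).
\end{equation}

Let $j$ pass the other workers one at a time, starting with the lowest. When she passes type $z$, the number of workers below her rises from $B_z$ to $B_z+1$. There are three possibilities.
\begin{itemize}
\item If $B_z<d-1$, she remains unmatched.
\item If $B_z=d-1$, she becomes matched. This happens at most once. When it does, the net gain of the whole misreport is $-c_W$, by Lemma \ref{L1}(ii).
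\item If $B_z\ge d$, she moves from one firm to the next better one. The difference between their types has expectation $(L+1)/(n+1)\le L/n$, whatever the workers' types. So the step is worth at most $K/n$ in expectation, where $K$ is a Lipschitz constant of $u$.
\end{itemize}
Her expected net gain is therefore at most
\[
\sum_z\Pr(A_z)\Big[\frac Kn\Pr(B_z\ge d\mid A_z)-c_W\,p_z(d-1)\Big].
\]
By \eqref{haz}, every term is nonpositive for large $n$. This is a contradiction.

\head{Case B:} $\Pr(B<d)\to0$. Since $d\ge1$, we have $\Pr(B=0)\to0$ and hence $m\bar t\to\infty$. We also have $\Pr(B\le d)\to0$. Indeed, if $\lim\bar t<1$, the variance of $B$ tends to infinity, so its largest atom tends to zero. If $\lim\bar t=1$, the claim follows from $d/m\to q<1$.

Let $\cP$ be the event that $j$ passes somebody. Outside $\cP$ her net gain is zero. Let $e_W$ be the probability, given $\cP$, that her partner changes and the state is stable. Define $e_F$ for the marginal firm's misreport in the same way.

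\head{Step 1} \textit{Profitability implies $\liminf(e_W+e_F)>1$.}

Let $Y$ be the number of other workers with types at most $t$. After misreporting, $j$ ranks above at least $Y-1$ workers, so she is matched if $Y>d$. By Lemma \ref{L3},
\[
\Pr(Y\le d\mid\cP)\le\Pr(Y\le d)=\Pr(B\le d)+o(1)\to0 .
\]
Thus, given $\cP$, her partner changes with probability $1-o(1)$. If it changes and the state is stable, then by Lemma \ref{L1}(ii) she would also have been matched when truthful, so she gains at most $\Delta_W$. Profitability therefore requires
\[
e_W\Delta_W-(1-e_W)c_W+o(1)>0 .
\]
A firm that passes another firm always changes its partner. Its gain is at most $v(1)-v(w/L)$, where $w$ is the $(d+1)$-th lowest type of a worker. The ratio $w/L$ is independent of the firms' types and tends to $q$ in probability. Hence $e_F\Delta_F-(1-e_F)c_F+o(1)>0$. Together these give
\[
\liminf(e_W+e_F)\ge\frac{c_W}{c_W+\Delta_W}+\frac{c_F}{c_F+\Delta_F}>1,
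\]
where the last inequality is equivalent to \eqref{RD}.

\head{Step 2} \textit{Counting implies $\limsup(e_W+e_F)\le1$.}

Let $U$ be the number of workers with types above $t$, and let $V$ be the number of firms with types at least $s$. At least $U$ workers rank above $j$ after her misreport. So her firm has type at least $s$ only if $U<V$. By Lemma \ref{L1}(i), $e_W\le\Pr(U<V\mid\cP)$.

The event $\cP$ is determined by the lowest type $z>a$ held by a worker and by the name of its holder, and it requires $z\le t$. Given these, the remaining $m-2$ workers draw their types from $T\setminus[a,z]$. This set contains all $L-t$ types above $t$ and at most $t-2$ others. So, given $\cP$, the variable $U$ stochastically dominates a hypergeometric variable with $m-2$ draws from $L-2$ objects of which $L-t$ are marked. The variable $V$ is independent of the workers' types.

Now take independent variables
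\[
U_0\sim\Bin(m-2,1-\bar t),\quad U'\sim\Bin(2,1-\bar t),\quad
V_0\sim\Bin(n-2,1-\bar s),\quad V'\sim\Bin(2,1-\bar s).
\]
The preceding argument, and the same argument for the firm, give
\[
e_W\le\Pr(U_0<V_0+V')+o(1),\qquad e_F\le\Pr(V_0<U_0+U')+o(1).
\]
If both of these events occur, then $|U_0-V_0|\le1$ and $U'+V'\ge1$. Therefore
\[
e_W+e_F\le1+2(2-\bar t-\bar s)\Pr(|U_0-V_0|\le1)+o(1).
\]
The middle term tends to zero in each of the following cases.
\begin{itemize}
\item If $\lim\bar t<1$, the variance of $U_0$ tends to infinity because $m\bar t\to\infty$, so its largest atom tends to zero.
\item If $\lim\bar t=1>\lim\bar s$, then $(V_0-U_0)/n$ has a positive limit in probability.
\item If $\lim\bar t=\lim\bar s=1$, the factor $2-\bar t-\bar s$ tends to zero.
\end{itemize}
Steps 1 and 2 contradict each other, which completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem \ref{T2}}\label{A2}

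Let $\Sigma$ be a nonempty set of upward misreports. In this proof we look at the lowest lying \textit{types}. Let $a$ be the lowest true type in any worker's misreport in $\Sigma$, and let $b$ be the lowest true type in any firm's misreport. Set $a=L+1$ or $b=L+1$ if there is none.

Let $p_W$ be the probability that a worker of type $a$ has, in the assortative matching, no partner or a partner of type below $b$. Let $p_F$ be the probability that a firm of type $b$ has an assortative partner of type below $a$.

\head{Statement A} \textit{A worker's misreport $(j,a,t)\in\Sigma$ is justifiable only if $p_W<\lambda_W$. A firm's misreport $(i,b,s)\in\Sigma$ is justifiable only if $p_F<\lambda_F$.}

\medskip
\begin{proof}
We treat the worker; the argument for the firm is the same. Fix conforming strategies of the other agents. Workers of types below $a$ are truthful, and workers of types above $a$ report above $a$. So $j$ has her true rank if she is truthful. Similarly, all firms of types below $b$ have their true ranks. Let $\rho$ be the type of $j$'s assortative partner, with $\rho=0$ if she has none.

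Suppose first that the misreport passes nobody. Then the matching is unchanged, and so is what workers know about firms. Since $j$'s partner observes her type, what it knows about workers is unchanged too. For any other firm, the lowest type that it can attribute to $j$ is $a$ under either report. So the blocking pairs that contain $j$ or her partner are the same, and the misreport gains nothing.

Suppose next that she passes somebody and that $\rho<b$. The truth would give her the assortative partner and hence the payoff $H$. After misreporting she is matched to some firm $i'$, because $d=1$. Her rank is taken by a worker $j'$ who reports above $a$ and whose partner has type $\rho$. Every type that $i'$ can attribute to $j'$ is at least $a$ and differs from $\theta(j)=a$. Every type that $j'$ can attribute to $i'$ is at least $\min\{r(i'),b\}$, which exceeds $\rho$. So $(i',j')$ blocks, and $j$ obtains at most $H-c_W$.

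Finally, if she passes somebody and $\rho\ge b$, then the truth gives her at least $u(0)$. So she gains at most $\Delta_W$.

The event $\rho<b$ occurs if and only if the number of workers of types above $a$ is at least the number of firms of types at least $b$. Whether $j$ passes somebody depends only on the names and types of the workers above $a$. By Lemma \ref{L3}, the probability of $\rho<b$, given that she passes somebody, is at least $p_W$. Justifiability therefore requires $(1-p_W)\Delta_W>p_Wc_W$, that is, $p_W<\lambda_W$.
\end{proof}

If only one side has misreports in $\Sigma$, the corresponding probability equals one and we are done. So let $a,b\le L$. Define the increasing convex function
\[
\Lambda(z)=\int_0^z-\ln(1-y)\,dy=z+(1-z)\ln(1-z),\qquad z\in[0,1].
\]

\head{Statement B} $p_F\ge\Lambda(1-p_W)-m/L$.

\medskip
\begin{proof}
Let $R_1<\dots<R_n$ be a uniformly random $n$-element subset of $\{1,\dots,L-1\}$, and put $z_h=\Pr(R_h\le a-1)$. This is the probability that a worker of type $a$ has at least $h$ workers below her. Let $R'_1<\dots<R'_{n+1}$ be the workers' types as seen by a firm, a uniformly random subset of $T$. We first show that
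\begin{equation}\label{lor}
\Pr(R'_{h+1}\le a)\ge\Lambda(z_h)\qquad\text{for }h=1,\dots,n .
\end{equation}
As functions of $x$,
\[
\Pr(R_h=x)\propto\binom{x-1}{h-1}\binom{L-1-x}{n-h},\qquad
\Pr(R'_{h+1}=x+1)\propto\binom{x}{h}\binom{L-1-x}{n-h}.
\]
The second expression is $x/h$ times the first. Hence
\[
\Pr(R'_{h+1}\le a)=\frac{\E[R_h\mathbf 1\{R_h\le a-1\}]}{\E R_h}.
\]

Draw $L-1$ independent uniform points in $[0,1]$, independently of $(R_1,\dots,R_n)$, and let $\omega$ be the $R_1$-th smallest. Then $\omega$ is the minimum of $n$ randomly selected points, so it has the $\mathrm{Beta}(1,n)$ distribution. Moreover $\E[\omega\mid R_1,\dots,R_n]=R_1/L$. Let $\xi$ be the product of $\omega$ and an independent $\mathrm{Gamma}(n+1,1)$ variable. Then $\xi$ is standard exponential.

The gaps $R_1,R_2-R_1,\dots,L-R_n$ are exchangeable. So $\E[R_1\mid R_h]=R_h/h$ and $\E R_h=hL/(n+1)$, which gives $\E[\xi\mid R_h]=R_h/\E R_h$. It follows that
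\[
\Pr(R'_{h+1}\le a)=\E[\xi\,\mathbf 1\{R_h\le a-1\}].
\]
Among events of probability $z_h$, the integral of $\xi$ is smallest on its lower tail, where it equals $\Lambda(z_h)$. This proves \eqref{lor}.

Let $X'$ be the number of firms of types below $b$. Let $X$ be the same number conditional on a given firm having type $b$. Then $X$ is stochastically smaller than $X'$. To see this, take a uniform $n$-element subset of $T$, and delete $b$ if it is present and a random element otherwise. The result is a uniform $(n-1)$-element subset of $T\setminus\{b\}$.

A worker has an assortative partner of type at least $b$ exactly when at least $X'+1$ workers are below her. Since $z_h$ is nonincreasing in $h$ (with $z_{n+1}=0$), we get $1-p_W=\E z_{X'+1}\le\E z_{X+1}$. A firm of type $b$ has the partner of type $R'_{X+2}$, and this type equals $a$ with probability at most $m/L$. By \eqref{lor} and Jensen's inequality,
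\[
p_F+m/L\ \ge\ \E\,\Lambda(z_{X+1})\ \ge\ \Lambda(\E z_{X+1})\ \ge\ \Lambda(1-p_W).
\]
\end{proof}

If $p_W\ge\lambda_W$, the workers' misreports of type $a$ are not justifiable. Otherwise Statement B and \eqref{SC} give
\[
p_F\ge1-\lambda_W+\lambda_W\ln\lambda_W-m/L\ge\lambda_F,
\]
so the firms' misreports of type $b$ are not justifiable. This proves Theorem \ref{T2}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{T3}}\label{A3}

We first put the two sides on a common scale. For a firm's type or report $x$, let $\hat x=x/L$. For a worker's type or report $x$, let $\hat x=(x/L-d/m)/(1-d/m)$.

The \textit{point} of a misreport $(k,x,y)$ is $(\hat x,\hat y)$. Its \textit{image} is the random point $\pi=(\hat\rho,\hat\psi)$. Here $\rho$ and $\psi$ are the types of $k$'s partners after reporting $x$ and $y$, respectively, when the others are truthful.

A tie has probability $O(m/L)$, and net gains are bounded, so ties may be ignored in all limits below. Without a tie, the image is the same in every assortative mechanism.

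\begin{lemma}\label{L4}
There is a continuous map $C$ from $\{(p_1,p_2):0<p_1<p_2<1\}$ to the positive definite $2\times2$ matrices with the following property. If the points $p^n$ of a sequence of misreports converge to a point $p$ of this set, then $\sqrt n(\pi-p^n)$ converges in distribution to $N(0,C(p))$. The map $C$ is the same for workers and for firms.
\end{lemma}

\begin{proof}
Since $m^2/L\to0$, we may replace the other agents' types, divided by $L$, by independent uniform variables on $[0,1]$. This involves an event of probability $o(1)$ and rounding errors of size $o(n^{-1/2})$.

For $x\in[0,1]$, let $nF_n(x)$ and $nG_n(x)$ be the numbers of firms and of workers, respectively, whose rescaled types exceed $x$. Both $F_n(x)$ and $G_n(x)$ have mean $1-x+O(1/n)$. Donsker's theorem states that the uniform empirical process converges weakly, in the supremum norm, to a Brownian bridge \citep[Theorem 19.3]{vdV}. It follows that
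\[
\sqrt n\,\big(F_n(x)-(1-x)\big)\qquad\text{and}\qquad\sqrt n\,\big(G_n(x)-(1-x)\big)
\]
converge jointly to independent centered Gaussian processes $\mathbb F$ and $\mathbb G$ with continuous paths and covariances. The process $\mathbb F$ is a Brownian bridge.

Let $x_n\to x\in(0,1)$. A worker with rescaled report $x_n$ is matched with probability tending to one. The rescaled type $x'_n$ of her firm satisfies $F_n(x'_n)=G_n(x_n)+O(1/n)$. Hence $x'_n-x_n\to0$ in probability, and $\sqrt n(x'_n-x_n)$ converges in distribution to $(\mathbb F-\mathbb G)(x)$. The convergence is joint for two reports. For a firm the limit is $\mathbb G-\mathbb F$, which has the same law.

Let $C(p)$ be the covariance matrix of $\mathbb F-\mathbb G$ at $p_1$ and $p_2$. It is positive definite, because that of $\mathbb F$ is and $\mathbb G$ is independent of $\mathbb F$.
\end{proof}

\head{Step 1} \textit{Construction of the suspected set.} Choose $0<\eta<\min\{1/8,\varepsilon/5\}$ so small that $c_Wc_F<\Delta'_W\Delta'_F$, where
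\[
\Delta'_W=u(1-3\eta)-u(3\eta),\qquad
\Delta'_F=v\big(q+(1-q)(1-3\eta)\big)-v\big(q+3\eta(1-q)\big).
\]
Then $c_W/(c_W+\Delta'_W)+c_F/(c_F+\Delta'_F)<1$. So, with $\Phi$ the standard normal distribution function, there is a real number $\zeta$ such that
\begin{equation}\label{zeta}
\Phi(\zeta)>\frac{c_W}{c_W+\Delta'_W},\qquad\Phi(-\zeta)>\frac{c_F}{c_F+\Delta'_F}.
\end{equation}

Let $p^*=(2\eta,1-2\eta)$. For $p\ne p^*$ put $e(p)=(p-p^*)/\|p-p^*\|$. For a unit vector $e$ put
\[
g(e)=\zeta\sqrt{e^{\top}C(p^*+\eta e)\,e}\,,
\]
which is continuous in $e$. Define
\[
D_W=\{p:\|p-p^*\|\le\eta\},\qquad
D_F=\{p^*\}\cup\{p\ne p^*:\|p-p^*\|\le\eta+g(e(p))/\sqrt n\}.
\]
Let $\Sigma_n$ consist of all workers' misreports with points in $D_W$ and all firms' misreports with points in $D_F$. For large $n$ this set is nonempty, and all its members are upward.

\head{Step 2} \textit{For large $n$, the set $\Sigma_n$ is self-sustaining in every assortative mechanism.} Suppose not. Then there is a subsequence of mechanisms and of unprofitable misreports in $\Sigma_n$, all on the same side, whose points $p^n$ converge to some $p\in D_W$.

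With probability tending to one, the liar has a truthful partner of type $\rho>1$, and no two agents on the other side have adjacent types. The latter uses $m^2/L\to0$. On this event nobody on the other side has type $\rho-1$. Let $\pi'$ be the image with $\rho$ replaced by $\rho-1$. By Lemma \ref{L2} with $z=\rho-1$, the state is then stable if $\pi'$ lies in the other side's set. Since $\pi'-\pi=O(1/L)$, Lemma \ref{L4} also holds for $\pi'$.

If $\|p-p^*\|<\eta$, the probability of stability therefore tends to one. Otherwise let $e=e(p)$ and
\[
Z_n=\sqrt n\,\big(\|\pi'-p^*\|-\|p^n-p^*\|\big).
\]
By Lemma \ref{L4} and the delta method, $Z_n$ converges in distribution to a centered normal variable with variance $e^{\top}C(p)e>0$. We consider the two sides in turn.
\begin{itemize}
\item For a worker, $\|p^n-p^*\|\le\eta$. So $Z_n\le g(e(\pi'))$ implies $\pi'\in D_F$. Since $g(e(\pi'))\to g(e)$ in probability, this inequality has limiting probability $\Phi(\zeta)$.
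\item For a firm, $\|p^n-p^*\|\le\eta+g(e(p^n))/\sqrt n$. So $Z_n\le-g(e(p^n))$ implies $\pi'\in D_W$. This inequality has limiting probability $\Phi(-\zeta)$.
\end{itemize}

In all cases $\pi\to p$ in probability, with $p_1\le3\eta$ and $p_2\ge1-3\eta$. So $M-H$ converges in probability to a number that is at least $\Delta'_W$ for a worker and at least $\Delta'_F$ for a firm. The lower limit of the expected net gain is thus at least
\[
\Phi(\zeta)\Delta'_W-(1-\Phi(\zeta))c_W
\qquad\text{or}\qquad
\Phi(-\zeta)\Delta'_F-(1-\Phi(-\zeta))c_F ,
\]
respectively. Both numbers are positive by \eqref{zeta}, a contradiction. By Observation \ref{O1}, no assortative mechanism is incentive compatible for large $n$.

\head{Step 3} \textit{The extent of misreporting.} On each side fix a report $y_n$ with $\hat y_n\to1-2\eta$ and a type $z_n$ with $\hat z_n\to2\eta$. Add to $\Sigma_n$ all misreports $(k,x,y_n)$ with $\hat x\in[3\eta,1-3\eta]$. The members of $\Sigma_n$ remain profitable, by Observation \ref{O1}.

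Consider any sequence of added misreports, all on the same side, whose points converge. With probability tending to one, the type $z_n$ of the other side is unused and below $\rho$. Also $(\hat z_n,\hat\psi)\to p^*$ in probability. By Lemma \ref{L2}, the state is stable with probability tending to one. Since $u$ and $v$ are strictly increasing, the gain $M-H$ has a positive limit in probability.

By the subsequence argument of Step 2, the enlarged set is self-sustaining for large $n$, and so all its members survive. Because $\eta<\varepsilon/5$, for large $n$ it covers all the types listed in the theorem, and $y_n>(1-\varepsilon/2)L$.\hfill$\blacksquare$

\end{document}
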